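\documentclass[12pt]{article}
\usepackage{amsmath, amssymb, amsthm}
\usepackage[utf8]{inputenc}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}
\usepackage{a4wide}

\numberwithin{equation}{section}
\theoremstyle{plain}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\newtheorem{proposition}{Proposition}[section]

\def\bC{\mathbb C}
\def\bE{\mathbb E}
\def\bF{\mathbb F}
\def\bP{\mathbb P}
\def\cA{\mathcal A}
\def\cB{\mathcal B}
\def\cD{\mathcal D}
\def\cG{\mathcal G}
\def\cK{\mathcal K}
\def\cS{\mathcal S}
\def\y{\mathbf y}
\def\Tr{\operatorname{Tr}}
\def\tr{\operatorname{tr}}
\def\Id{\mathrm{Id}}

\begin{document}

\title{On locally accessible information of orthonormal bases from large fold tensor vectors}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In this paper, we study orthonormal bases of $(\bC^n)^{\otimes k}$ whose elements are $k$-fold tensor products. One element is drawn uniformly, and a single copy of it is shared among $k$ parties. A separable measurement identifies it with certainty, which amounts to $k\log n$ nats of information. We determine, up to an absolute additive constant, how little may be accessible by local operations and classical communication with any number of rounds. For all $n,k\ge2$, the infimum over such bases is $k(\log n-\sum_{j=2}^n 1/j)+O(1)$. The main term is what the parties obtain by measuring in independent random bases. The proof rests on an explicit basis for $k=2$ and $n$ an odd power of $4$. From this basis the two parties can extract at most $8$ nats, and they identify its elements with probability at most $24/\sqrt n$.
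\end{abstract}

\section{Introduction}\label{sec-intro}

Let $n,k\ge2$ be integers. Given unit vectors $\y_\alpha^{(l)}\in\bC^n$, where $1\le\alpha\le m$ and $1\le l\le k$, we form the $k$-fold tensor vectors and the matrix
\begin{align}\label{eq-M}
 Y_\alpha=\y_\alpha^{(1)}\otimes\cdots\otimes\y_\alpha^{(k)},
 \qquad
 M_{n,k,m}=\sum_{\alpha=1}^m Y_\alpha Y_\alpha^*.
\end{align}
We call $\cB=\{Y_\alpha\}$ a \emph{product basis} if $m=n^k$ and $M_{n,k,m}=\Id$, that is, if $\cB$ is an orthonormal basis of $(\bC^n)^{\otimes k}$.

Suppose that $\alpha$ is drawn uniformly, and that the $l$-th of $k$ distant parties receives one quantum system in the state $\y_\alpha^{(l)}$. The parties know $\cB$ and wish to learn $\alpha$. They share no entanglement and are limited to \emph{local operations and classical communication} (LOCC). This means that they take turns to measure their own systems and announce the outcomes, and each measurement may depend on all earlier announcements. Let $T$ be the list of all outcomes. We are interested in
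\begin{align}\label{eq-def-IP}
 I(\cB)=\sup I(\alpha;T),
 \qquad
 P(\cB)=\sup\bP\big(\hat\alpha(T)=\alpha\big).
\end{align}
Here $I(\alpha;T)$ is the mutual information in natural logarithms, and $\hat\alpha$ is an arbitrary estimator. The suprema run over all finite protocols, with no bound on the number of rounds. By continuity, upper bounds on \eqref{eq-def-IP} also hold for measurements that are limits of such protocols. Two lines of research lead to these quantities.

The first is the spectral theory of \eqref{eq-M} with independent random factors. Ambainis, Harrow and Hastings \cite{AHH} obtained the Mar\v{c}enko-Pastur law for fixed $k$, and models with growing $k$ were treated in \cite{Lytova,CYY,Yuan2024}. Our starting point is the paper of Yuan \cite{Yuan2026}, which proves this law for normalized tensor vectors, and in particular for uniformly distributed factors, when $k=o(n)$. The spectrum of $M_{n,k,m}$ gives control of how well a joint measurement tells the vectors apart, see \cite{Montanaro}. A main reason for introducing the model in \cite{AHH} was the contrast with local measurements, in a data hiding scheme of Leung and Winter. In \cite[Section I.C]{AHH}, the authors raise the prospect of a strong separation between LOCC and \emph{separable} measurements, whose operators are sums of tensor products of positive semidefinite matrices. Product bases are the extreme case of this question. The spectrum of $M_{n,k,m}$ is then the single point $1$, and the separable measurement $\{Y_\alpha Y_\alpha^*\}$ finds $\alpha$ without error.

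The second line is nonlocality without entanglement. Bennett et al.\ \cite{BDF} discovered a product basis of $\bC^3\otimes\bC^3$ with $I(\cB)<\log 9$, and they proved a deficit of about $5\times10^{-6}$ bits. Kleinmann, Kampermann and Bru\ss{} \cite{KKB} showed that $P(\cB)=1$ forces the existence of a perfect finite protocol. Childs, Leung, Man\v{c}inska and Ozols \cite{CLMO} developed a quantitative framework in search of larger gaps. For the basis of \cite{BDF} it gives $P(\cB)\le1-1.9\times10^{-8}$, and their error bounds for its higher-dimensional analogs decrease with the dimension.

Much stronger limitations of LOCC are known for pairs of mixed states. These include random states \cite{AL}, Werner states \cite{LPW}, and the orthogonal separable states of Mele and Lami \cite{ML}. In these examples the upper bounds also hold for separable measurements, so the arguments say nothing about a product basis. We are not aware of an earlier family of two-party product bases with $P(\cB)\to0$, or with $I(\cB)=o(\log n)$.

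The present paper determines how small $I(\cB)$ can be. Let $\gamma$ be Euler's constant, and set
\begin{align}\label{eq-Q}
 Q_n=\log n-\sum_{j=2}^n\frac1j=1-\gamma+O(1/n).
\end{align}
Our main result requires no relation between $n$ and $k$.

\begin{theorem}\label{Thm}
There exist absolute constants $C,c>0$ such that the following holds for all $n,k\ge2$. Every product basis $\cB$ of $(\bC^n)^{\otimes k}$ satisfies $I(\cB)\ge kQ_n$, and there exists a product basis $\cB$ of $(\bC^n)^{\otimes k}$ with
\begin{align*}
 I(\cB)\le kQ_n+C
 \qquad\text{and}\qquad
 P(\cB)\le Cn^{-ck}.
\end{align*}
\end{theorem}

The lower bound is the known subentropy argument of \cite{JRW}; see \cite{SSL} for a local version. It comes from measuring each system in a random basis. The new part is the upper bound. It says that, for some product basis, unlimited interaction adds only a bounded amount of information to this blind strategy.

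The core of the construction is an explicit two-party basis. Let $n=4^r$ with $r$ odd, and index the coordinates of $\bC^n$ by the finite field $\bF_n$. Let $\tr:\bF_n\to\bF_2$ be the trace, and fix $\omega\in\bF_4\setminus\{0,1\}$. For $u,v\in\bF_n$, we define $a_{u,v}\in\bC^n$ and $Y_{u,v}\in\bC^n\otimes\bC^n$ by
\begin{align}\label{eq-basis}
 a_{u,v}(z)=\frac{1}{\sqrt n}\,(-1)^{\tr(uz+vz^5)},
 \qquad
 Y_{u,v}=a_{u,v}\otimes a_{u,\omega v}.
\end{align}

\begin{theorem}\label{Thm-two}
Let $n=4^r$ with $r$ odd. Then $\cG_n=\{Y_{u,v}:u,v\in\bF_n\}$ is a product basis of $\bC^n\otimes\bC^n$, and
\begin{align*}
 I(\cG_n)\le8,
 \qquad
 P(\cG_n)\le\frac{24}{\sqrt n}.
\end{align*}
\end{theorem}

Hence, already for two parties and orthogonal pure product states, the gap between the separable and the LOCC success probabilities can be arbitrarily close to $1$. Lemma \ref{Lem-all-n} extends these bounds to every $n$, with other constants. We also record two cases of Theorem \ref{Thm}. The first contains the regime $k=o(n)$ of \cite{Yuan2026}, and the second concerns qubits.

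\begin{corollary}\label{Coro}
Let $I_{n,k}$ be the infimum of $I(\cB)$ over all product bases of $(\bC^n)^{\otimes k}$. Then $|I_{n,k}-(1-\gamma)k|$ is bounded by an absolute constant for $2\le k\le n$. Moreover,
\begin{align*}
 \lim_{k\to\infty}\frac{I_{2,k}}{k\log2}=1-\frac1{2\log2}=0.278\ldots
\end{align*}
\end{corollary}

We do not determine the best additive constant in Theorem \ref{Thm}, or the best exponent for the success probability. For $k=2$, the teleportation argument of \cite{LPW} gives $P(\cB)\ge1/n$ for every basis, so a gap remains between $n^{-1}$ and $n^{-1/2}$.

Our proofs use several earlier ideas. Stopping a protocol at a threshold goes back to \cite{BDF,KKB,CLMO}. Bounding martingales by separately concave functions is the method of Burkholder \cite{Burkholder} and of Aumann and Hart \cite{AH}. The map $z\mapsto z^5$ is a Gold function \cite{Gold}, whose correlation properties are classical. Hiding information in a basis selected by a short key is the locking mechanism of \cite{DHLST,HLSW}. Here the key cannot be withheld from the parties, and it has to be stored in a product basis that they are unable to read.

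In Section \ref{sec-preliminary}, we describe protocols as martingales and collect some operations on product bases. Section \ref{sec-proofs} contains the proofs of Theorem \ref{Thm-two}, Theorem \ref{Thm} and Corollary \ref{Coro}, in this order. The letter $C$ denotes absolute constants that may change from line to line.

\section{Preliminaries}\label{sec-preliminary}

In this section we also allow $k=1$. Let $\cD$ be the set of \emph{states} on $\bC^n$, that is, of positive semidefinite matrices with trace one. A state of rank one is called pure. For $\rho=(\rho^{(1)},\ldots,\rho^{(k)})\in\cD^k$ and a product basis $\cB=\{Y_\alpha\}$, we write
\begin{align*}
 \rho^\otimes=\rho^{(1)}\otimes\cdots\otimes\rho^{(k)},
 \qquad
 \pi_\alpha(\rho)=\langle Y_\alpha,\rho^\otimes Y_\alpha\rangle.
\end{align*}
Then $\pi(\rho)$ is a probability vector. For a probability vector $p$ on $m$ points, we set
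\begin{align*}
 D(p)=\sum_{\alpha}p_\alpha\log(mp_\alpha)\in[0,\log m].
\end{align*}

Consider a random walk from the root of a finite tree to its leaves, where the nodes carry labels in $\cD^k$. Let $\rho_s$ be the label after $s$ steps, and let $\rho_\infty$ be the label of the leaf at which the walk stays. We call $(\rho_s)$ an \emph{alternating martingale} if, at each internal node, there is one coordinate $l$ such that the step leaves all other coordinates unchanged and has mean zero in coordinate $l$. Deleting some coordinates from an alternating martingale gives an alternating martingale. If $W$ is \emph{separately concave} on $\cD^k$, meaning concave in each coordinate when the others are fixed, then Jensen's inequality at each step gives
\begin{align}\label{ineq-concave}
 \bE[W(\rho_\infty)]\le W(\rho_0).
\end{align}
We write $\rho_*=(\Id/n,\ldots,\Id/n)$, for any number of coordinates.

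\begin{lemma}\label{Lem-martingale}
For every product basis $\cB$, we have
\begin{align*}
 I(\cB)=\sup\bE\big[D(\pi(\rho_\infty))\big],
 \qquad
 P(\cB)=\sup\bE\big[\|\pi(\rho_\infty)\|_\infty\big],
\end{align*}
where the suprema run over alternating martingales with $\rho_0=\rho_*$. We may require in addition that all coordinates of $\rho_\infty$ are pure.
\end{lemma}

\begin{proof}
We use the standard description of a protocol as a tree, see \cite[Section 2.2]{CLMO}. Each node $v$ carries a product $F_v=F_v^{(1)}\otimes\cdots\otimes F_v^{(k)}$ of nonzero positive semidefinite matrices, and it is reached on input $Y$ with probability $\langle Y,F_vY\rangle$. The factors at the root are identities. If party $l$ acts at $v$, then the children $w$ of $v$ satisfy $\sum_wF_w^{(l)}=F_v^{(l)}$, and their other factors are those of $v$. Conversely, every such tree is realized by a protocol, in which party $l$ uses the Kraus operators $(F_w^{(l)})^{1/2}(F_v^{(l)})^{-1/2}$ on the range of $F_v^{(l)}$.

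Label $v$ by the states $F_v^{(l)}/\Tr F_v^{(l)}$, and move from $v$ to $w$ with probability $\Tr F_w/\Tr F_v$. This gives an alternating martingale started at $\rho_*$, and every such martingale arises in this way. If the leaf $v$ has label $\rho$, then the joint probability of the index $\alpha$ and the transcript $v$ is
\begin{align*}
 \frac1m\langle Y_\alpha,F_vY_\alpha\rangle=\frac{\Tr F_v}{m}\,\pi_\alpha(\rho).
\end{align*}
Thus $T$ has the law of the final leaf of the walk, and $\pi(\rho_\infty)$ is the conditional law of $\alpha$ given $T$. Both formulas follow.

Finally, we may append $k$ steps that split each coordinate into its rank-one eigenprojections. Neither expectation decreases, since both functions of $\rho$ are separately convex.
\end{proof}

Let $V_\cB(\rho)$ be the supremum of $\bE[\|\pi(\rho_\infty)\|_\infty]$ over alternating martingales with $\rho_0=\rho$. Then
\begin{align}\label{eq-value}
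 \|\pi(\rho)\|_\infty\le V_\cB(\rho)\le1,
 \qquad
 V_\cB(\rho_*)=P(\cB).
\end{align}
The function $V_\cB$ is separately concave, because one may first split a coordinate and then continue almost optimally from each child.

The next computation is the one behind the subentropy bound of \cite{JRW}.

\begin{lemma}\label{Lem-Haar}
Let $\rho^{(l)}=\psi_l\psi_l^*$, where $\psi_1,\ldots,\psi_k$ are independent and uniform on the unit sphere of $\bC^n$. Then $\bE[D(\pi(\rho))]=kQ_n$ for every product basis.
\end{lemma}

\begin{proof}
For each $\alpha$, the variable $m\pi_\alpha(\rho)$ is a product of $k$ independent copies of a variable $X$, where $X/n$ has density $(n-1)(1-t)^{n-2}$ on $[0,1]$. We have $\bE[X]=1$ and
\begin{align*}
 \bE[X\log X]=\log n+n(n-1)\int_0^1t(1-t)^{n-2}\log t\,dt=Q_n.
\end{align*}
Hence $\bE[m\pi_\alpha\log(m\pi_\alpha)]=kQ_n$, and we average over $\alpha$.
\end{proof}

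Next, we describe two ways of combining product bases. Let $\cB_0=\{Y_\kappa\}$ and $\cB_1=\{Z_\beta\}$ be product bases for disjoint groups of $k_0$ and $k_1$ parties. For each $\kappa$, let $U_\kappa$ be a tensor product of $k_1$ unitary $n\times n$ matrices. Then
\begin{align*}
 \cB_0\otimes_U\cB_1=\{Y_\kappa\otimes U_\kappa Z_\beta\}_{\kappa,\beta}
\end{align*}
is a product basis for $k_0+k_1$ parties. We call $\kappa$ the key, and we drop the subscript $U$ if all $U_\kappa$ are identities. We write $\rho=(\rho',\rho'')\in\cD^{k_0}\times\cD^{k_1}$, and denote by $\pi^0,\pi^1$ the maps $\pi$ of $\cB_0,\cB_1$. With conjugation acting on each coordinate of $\rho''$, we have
\begin{align}
 \pi_{\kappa,\beta}(\rho)&=\pi^0_\kappa(\rho')\,\pi^1_\beta(U_\kappa^*\rho''U_\kappa),\label{eq-posterior}\\
 D(\pi(\rho))&=D(\pi^0(\rho'))+\sum_\kappa\pi^0_\kappa(\rho')\,D_\kappa(\rho''),\label{eq-chain}
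\end{align}
where $D_\kappa(\rho'')=D(\pi^1(U_\kappa^*\rho''U_\kappa))$.

\begin{lemma}\label{Lem-product}
For every choice of the $U_\kappa$, we have $P(\cB_0\otimes_U\cB_1)\le\min\{P(\cB_0),P(\cB_1)\}$. Moreover,
\begin{align*}
 I(\cB_0\otimes\cB_1)\le I(\cB_0)+I(\cB_1),
 \qquad
 P(\cB_0\otimes\cB_1)\le P(\cB_0)P(\cB_1).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq-posterior} and \eqref{eq-value}, the function $\|\pi(\rho)\|_\infty$ is bounded by each of
\begin{align*}
 V_{\cB_0}(\rho')
 \qquad\text{and}\qquad
 \sum_\kappa\pi^0_\kappa(\rho')V_{\cB_1}(U_\kappa^*\rho''U_\kappa).
\end{align*}
If all $U_\kappa$ are identities, it is also bounded by $V_{\cB_0}(\rho')V_{\cB_1}(\rho'')$. These three functions are separately concave, so \eqref{ineq-concave} gives the bounds on $P$. When all $U_\kappa$ are identities, \eqref{eq-chain} reads $D(\pi(\rho))=D(\pi^0(\rho'))+D(\pi^1(\rho''))$. Applying Lemma \ref{Lem-martingale} to $(\rho'_s)$ and $(\rho''_s)$ gives the bound on $I$.
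\end{proof}

We write $[n]=\{1,\ldots,n\}$. A \emph{cube} of side $q$ in $[n]^k$ is a product of $k$ intervals of $q$ integers. It spans a coordinate subspace isomorphic to $(\bC^q)^{\otimes k}$.

\begin{lemma}\label{Lem-cubes}
Let $[n]^k$ be partitioned into cubes $R$ of sides $q_R$, and let $\cB_R$ be a product basis of the subspace spanned by $R$. Put $w_R=(q_R/n)^k$. Then $\cB=\bigcup_R\cB_R$ is a product basis, and
\begin{align*}
 I(\cB)\le\sum_Rw_R\Big(\log\frac1{w_R}+I(\cB_R)\Big),
 \qquad
 P(\cB)\le\sum_Rw_RP(\cB_R).
\end{align*}
\end{lemma}

\begin{proof}
The cube $R$ to which $\alpha$ belongs has law $(w_R)$, and $\alpha$ is uniform in $\cB_R$ given $R$. Compressing the factors $F_v^{(l)}$ of a protocol to the sides of $R$ gives a protocol for $\cB_R$ with the same outcome probabilities on these inputs. This proves the second bound. The first follows from $I(\alpha;T)=I(R;T)+I(\alpha;T\mid R)$, since $I(R;T)$ is at most the entropy of $R$.
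\end{proof}

The last tool is Hoeffding's inequality.

\begin{lemma}[{\cite[Theorem 2]{Hoeffding}}]\label{Lem-Hoeffding}
Let $X_\kappa$ be finitely many independent random variables with values in $[0,H]$, and let $p$ be a probability vector. Then for $s>0$,
\begin{align*}
 \bP\Big(\sum_\kappa p_\kappa\big(X_\kappa-\bE[X_\kappa]\big)>sH\|p\|_2\Big)\le e^{-2s^2}.
\end{align*}
\end{lemma}

\section{Proofs}\label{sec-proofs}

We first bound arbitrary two-party protocols in terms of the two local families of vectors, and we apply the result to \eqref{eq-basis}. The resulting bases then serve as keys for any number of parties.

\begin{proposition}\label{Prop-two}
Let $\cB$ be a product basis of $\bC^n\otimes\bC^n$, so that $m=n^2$.
\begin{enumerate}
\item[(i)] Suppose that $\frac1m\sum_\alpha\big(n\langle\y_\alpha^{(l)},\sigma\y_\alpha^{(l)}\rangle\big)^2\le1+\chi$ for all $\sigma\in\cD$ and $l=1,2$. Then $I(\cB)\le2\chi$.
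\item[(ii)] Suppose that $|\langle\y_\alpha^{(l)},\y_\beta^{(l)}\rangle|\le\mu$ for all $\alpha\ne\beta$ and $l=1,2$, where $\mu\ge1/n$. Then $P(\cB)\le8\mu+4\mu^2$.
\end{enumerate}
\end{proposition}

\begin{proof}
Fix an alternating martingale started at $\rho_*$, and set
\begin{align*}
 \xi_\alpha(s)=n\langle\y_\alpha^{(1)},\rho_s^{(1)}\y_\alpha^{(1)}\rangle,
 \qquad
 \eta_\alpha(s)=n\langle\y_\alpha^{(2)},\rho_s^{(2)}\y_\alpha^{(2)}\rangle.
\end{align*}
These are nonnegative martingales started at $1$, and at each node at most one of them moves. In particular, their product $\xi_\alpha(s)\eta_\alpha(s)=m\pi_\alpha(\rho_s)$ is a martingale. We write $\xi_\alpha,\eta_\alpha$ for the final values.

\bigskip

\noindent{\bf Step 1.} We prove (i). For $x,y\ge0$, define
\begin{align*}
 \Phi(x,y)=2xy\log\max\{x,y\}+\min\{x,y\}^2-xy,
\end{align*}
with $\Phi(0,0)=0$. Then $\Phi$ is symmetric, it vanishes when $xy=0$, and $\Phi(1,1)=0$. For $0<x\le y$ and $t=x/y$, we have
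\begin{align*}
 \Phi(x,y)-xy\log(xy)=xy\,(t-1-\log t)\ge0.
\end{align*}
Hence $\Phi(x,y)\ge xy\log(xy)$ everywhere.

Fix $y>0$. The derivative $\partial_x\Phi$ equals $2y\log y+2x-y$ for $x<y$, and $2y\log x+y$ for $x>y$. The two expressions agree at $x=y$. The second derivative equals $2$ for $x<y$, and $2y/x\le2$ for $x>y$. Therefore $\Phi(x,y)-x^2-y^2$ is separately concave on $[0,\infty)^2$. By \eqref{ineq-concave}, we get
\begin{align*}
 \bE\big[\xi_\alpha\eta_\alpha\log(\xi_\alpha\eta_\alpha)\big]
 \le\bE\big[\Phi(\xi_\alpha,\eta_\alpha)\big]
 \le\bE\big[\xi_\alpha^2-1\big]+\bE\big[\eta_\alpha^2-1\big].
\end{align*}
Averaging over $\alpha$ gives $\bE[D(\pi(\rho_\infty))]\le2\chi$, and (i) follows from Lemma \ref{Lem-martingale}.

\bigskip

\noindent{\bf Step 2.} We prove (ii). Put $L=n\mu\ge1$. For a set $J$ of indices, the Gram matrix of $\{\y_\alpha^{(1)}:\alpha\in J\}$ has norm at most $1+\mu|J|$. Thus
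\begin{align*}
 \sum_{\alpha\in J}\xi_\alpha\le n\Big\|\sum_{\alpha\in J}\y_\alpha^{(1)}\y_\alpha^{(1)*}\Big\|\le n+L|J|.
\end{align*}
We take $J=\{\alpha:\xi_\alpha>L\}$, and we argue in the same way for $\eta$. This gives
\begin{align}\label{ineq-excess}
 \sum_\alpha(\xi_\alpha-L)_+\le n,
 \qquad
 \sum_\alpha(\eta_\alpha-L)_+\le n.
\end{align}

Let $\tau_\alpha$ be the first time $s$ with $\max\{\xi_\alpha(s),\eta_\alpha(s)\}>2L$, and let $\tau_\alpha=\infty$ if there is none. Then
\begin{align}\label{ineq-max}
 \max_\alpha\xi_\alpha\eta_\alpha\le4L^2+\sum_\alpha\xi_\alpha\eta_\alpha{\bf 1}_{\tau_\alpha<\infty}.
\end{align}
If $\tau_\alpha<\infty$, then only one of the two martingales moves at time $\tau_\alpha$, so the other is still at most $2L$. Since $x\le2(x-L)$ for $x>2L$, on this event we have
\begin{align*}
 \xi_\alpha(\tau_\alpha)\eta_\alpha(\tau_\alpha)
 \le4L\big((\xi_\alpha(\tau_\alpha)-L)_++(\eta_\alpha(\tau_\alpha)-L)_+\big).
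\end{align*}
The process on the left is a martingale, and the one on the right is a nonnegative submartingale. Optional stopping on the finite tree yields
\begin{align*}
 \bE\big[\xi_\alpha\eta_\alpha{\bf 1}_{\tau_\alpha<\infty}\big]
 \le4L\,\bE\big[(\xi_\alpha-L)_++(\eta_\alpha-L)_+\big].
\end{align*}
Together with \eqref{ineq-excess} and \eqref{ineq-max}, this gives
\begin{align*}
 \bE\big[\|\pi(\rho_\infty)\|_\infty\big]\le\frac{4L^2+8Ln}{n^2}=4\mu^2+8\mu,
\end{align*}
and (ii) follows from Lemma \ref{Lem-martingale}.
\end{proof}

It remains to see that exact orthonormality is compatible with the hypotheses of Proposition \ref{Prop-two}. Steps 2 and 3 below are standard estimates for Gold functions, which we include for completeness.

\begin{proof}[Proof of Theorem \ref{Thm-two}]
Write $\epsilon(z)=(-1)^{\tr z}$. As $r$ is odd, we have $n\equiv4\pmod5$. Hence $\gcd(5,n-1)=1$ and $\gcd(15,n-1)=3$.

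\bigskip

\noindent{\bf Step 1.} We show that $\cG_n$ is an orthonormal basis. By \eqref{eq-basis},
\begin{align*}
 Y_{u,v}(z,w)=\frac1n\,\epsilon\big(u(z+w)+v(z^5+\omega w^5)\big).
\end{align*}
The characters of $\bF_n^2$ are orthogonal, so it suffices to show that
\begin{align}\label{eq-bijection}
 (z,w)\longmapsto(z+w,\ z^5+\omega w^5)
\end{align}
is a bijection of $\bF_n^2$. Let $h=z+w$ and $\theta=\omega/(1+\omega)$. Then $\theta\in\bF_4$, so $\theta^4=\theta$. In characteristic $2$, we have
\begin{align*}
 z^5+\omega w^5&=(1+\omega)z^5+\omega(z^4h+zh^4)+\omega h^5,\\
 (z+\theta h)^5&=z^5+\theta(z^4h+zh^4)+\theta^2h^5.
\end{align*}
Using $(1+\omega)\theta=\omega$ and $\omega(1+\theta)=\theta$, we obtain
\begin{align*}
 z^5+\omega w^5=(1+\omega)(z+\theta h)^5+\theta h^5.
\end{align*}
The fifth power permutes $\bF_n$. Hence the image of $(z,w)$ under \eqref{eq-bijection} determines $z$, and then $w$.

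\bigskip

\noindent{\bf Step 2.} We bound the information. Both local families of $\cG_n$ are equal to $\{a_{u,v}\}$, up to relabeling. For $\sigma\in\cD$, we have
\begin{align*}
 n\langle a_{u,v},\sigma a_{u,v}\rangle=\sum_{h,g\in\bF_n}\epsilon(uh+vg)\,S(h,g),
 \qquad
 S(h,g)=\sum_{z:\ z^5+(z+h)^5=g}\sigma_{z,z+h}.
\end{align*}
Here $S(0,0)=1$, and $S(0,g)=0$ for $g\ne0$. For $h\ne0$, the condition on $z$ reads $hz^4+h^4z+h^5=g$, which has at most $4$ solutions. By Parseval's identity and the Cauchy-Schwarz inequality,
\begin{align}\label{ineq-second-moment}
 \frac1{n^2}\sum_{u,v}\big(n\langle a_{u,v},\sigma a_{u,v}\rangle\big)^2
 =\sum_{h,g}|S(h,g)|^2\le1+4\Tr\sigma^2\le5.
\end{align}
Proposition \ref{Prop-two}(i) with $\chi=4$ gives $I(\cG_n)\le8$.

\bigskip

\noindent{\bf Step 3.} We bound the success probability. The inner product of two members of $\{a_{u,v}\}$ with different labels has the form $\Gamma/n$, where $\Gamma=\sum_z\epsilon(uz+vz^5)$ and $(u,v)\ne(0,0)$. If $v=0$, then $\Gamma=0$. If $v\ne0$, then $\tr(vh^4z)=\tr(v^4h^{16}z^4)$ gives
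\begin{align*}
 \Gamma^2=\sum_h\epsilon(uh+vh^5)\sum_z\epsilon\big((vh+v^4h^{16})z^4\big).
\end{align*}
The inner sum vanishes unless $h=0$ or $h^{15}=v^{-3}$. As $\gcd(15,n-1)=3$, there are at most $4$ such $h$. Thus $|\Gamma|\le2\sqrt n$. Proposition \ref{Prop-two}(ii) with $\mu=2/\sqrt n\le1$ gives $P(\cG_n)\le12\mu=24/\sqrt n$.
\end{proof}

Next, we remove the arithmetic condition on $n$ and allow a third party.

\begin{lemma}\label{Lem-all-n}
For $d\in\{2,3\}$ and every $n\ge2$, there is a product basis $\cG_{n,d}$ of $(\bC^n)^{\otimes d}$ with $I(\cG_{n,d})\le C$ and $P(\cG_{n,d})\le Cn^{-1/2}$.
\end{lemma}

\begin{proof}
First let $n$ be an odd power of $4$. We take $\cG_{n,2}=\cG_n$. For each $v$, the vectors $\{a_{j,v}:j\in\bF_n\}$ form an orthonormal basis of $\bC^n$. Hence
\begin{align*}
 \cG_{n,3}=\{Y_{u,v}\otimes a_{j,v}:u,v,j\in\bF_n\}
\end{align*}
has the form $\cG_n\otimes_U\cB_1$, with key $\kappa=(u,v)$ and with $\cB_1$ the standard basis of $\bC^n$. Lemma \ref{Lem-product} gives $P(\cG_{n,3})\le24/\sqrt n$.

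By Jensen's inequality, $e^{D_\kappa(\sigma)}\le n\sum_j\langle a_{j,v},\sigma a_{j,v}\rangle^2$ for $\sigma\in\cD$. So \eqref{ineq-second-moment} gives $n^{-2}\sum_\kappa e^{D_\kappa(\sigma)}\le5$. For every probability vector $p$ on the keys, another use of Jensen's inequality yields
\begin{align*}
 \sum_\kappa p_\kappa D_\kappa(\sigma)\le D(p)+\log\Big(\frac1{n^2}\sum_\kappa e^{D_\kappa(\sigma)}\Big)\le D(p)+\log5.
\end{align*}
By \eqref{eq-chain} and Lemma \ref{Lem-martingale}, we get $I(\cG_{n,3})\le2I(\cG_n)+\log5\le18$.

Now let $n$ be arbitrary. Put $q_0=1$ and $q_i=4^{2i-1}$ for $i\ge1$. Then $q_i$ divides $q_{i+1}$, and $q_{i+1}\le16q_i$. Let $n_i=q_i\lfloor n/q_i\rfloor$. The sets $[n_i]^d\setminus[n_{i+1}]^d$ with $q_i\le n$ partition $[n]^d$. The $i$-th set is a disjoint union of cubes of side $q_i$, and its proportion in $[n]^d$ is at most
\begin{align*}
 \frac{d\,(n-n_{i+1})}{n}\le\frac{48q_i}{n}.
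\end{align*}
On each cube of side $q_i>1$ we use $\cG_{q_i,d}$, and on each cube of side $1$ we use the standard basis vector. By Lemma \ref{Lem-cubes}, the union $\cG_{n,d}$ satisfies
\begin{align*}
 I(\cG_{n,d})&\le18+\sum_{i:\,q_i\le n}\frac{48q_i}{n}\cdot3\log\frac n{q_i}\le C,\\
 P(\cG_{n,d})&\le\sum_{i:\,q_i\le n}\frac{48q_i}{n}\cdot\frac{24}{\sqrt{q_i}}\le\frac C{\sqrt n},
\end{align*}
since the $q_i$ grow geometrically.
\end{proof}

For small $n$, the last bound exceeds $1$. We cover this range with the three-qubit basis of \cite{BDF}. Its local indistinguishability is known, and we give a short proof along the lines of \cite{KKB,CLMO}.

\begin{lemma}\label{Lem-key}
There is an absolute constant $c_0\in(0,1/4]$ such that, for every $n\ge2$, some product basis $\cK_n$ of $(\bC^n)^{\otimes3}$ satisfies $I(\cK_n)\le C$ and $P(\cK_n)\le n^{-c_0}$.
\end{lemma}

\begin{proof}
For $n$ above an absolute constant, $\cG_{n,3}$ works with the exponent $1/4$. For the finitely many other $n$, it suffices to find a product basis with $P<1$. By Lemma \ref{Lem-cubes}, applied with one cube of side $2$ and all others of side $1$, we may assume that $n=2$.

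Let $e_0,e_1$ be the standard basis of $\bC^2$, let $e_\pm=(e_0\pm e_1)/\sqrt2$, and write $e_{abc}=e_a\otimes e_b\otimes e_c$. The eight vectors
\begin{align*}
 e_{000},\quad e_{111},\quad e_{\pm01},\quad e_{1\pm0},\quad e_{01\pm}
\end{align*}
form a product basis $\cS=\{Y_\alpha\}$, which is invariant under cyclic shifts of the parties. Set
\begin{align*}
 g(\rho)=\max_{\alpha\ne\beta}|\langle Y_\alpha,\rho^\otimes Y_\beta\rangle|^2,
 \qquad
 \Delta(\rho)=\max_l\|\rho^{(l)}-\Id/2\|,
\end{align*}
where the norm is the operator norm. For $\alpha\ne\beta$, we have
\begin{align*}
 |\langle Y_\alpha,\rho^\otimes Y_\beta\rangle|^2\le\pi_\alpha(\rho)\pi_\beta(\rho)
 \le\min\{\pi_\alpha(\rho),\pi_\beta(\rho)\}\le1-\|\pi(\rho)\|_\infty.
\end{align*}
Since $1-g$ is separately concave, \eqref{ineq-concave} gives $V_\cS\le1-g$.

Suppose that $\Delta(\rho)\le1/10$ and $g(\rho)=0$. Then the entries
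\begin{align*}
 \langle e_{000},\rho^\otimes e_{1+0}\rangle
 &=\langle e_0,\rho^{(1)}e_1\rangle\langle e_0,\rho^{(2)}e_+\rangle\langle e_0,\rho^{(3)}e_0\rangle,\\
 \langle e_{+01},\rho^\otimes e_{-01}\rangle
 &=\langle e_+,\rho^{(1)}e_-\rangle\langle e_0,\rho^{(2)}e_0\rangle\langle e_1,\rho^{(3)}e_1\rangle
\end{align*}
vanish. In both lines, the last two factors have modulus at least $2^{-3/2}-1/10>0$. So $\rho^{(1)}$ is diagonal in both $\{e_0,e_1\}$ and $\{e_+,e_-\}$, which means that $\rho^{(1)}=\Id/2$. By cyclic symmetry, $\Delta(\rho)=0$. By compactness, there is $c_1\in(0,1/2]$ such that $g\ge c_1$ on $\{1/20\le\Delta\le1/10\}$.

Define $W=\min\{V_\cS,1-c_1\}$ on $\{\Delta<1/10\}$, and $W=V_\cS$ on $\{\Delta>1/20\}$. The two definitions agree on the overlap of these relatively open sets. Along any segment in one coordinate, $W$ is locally concave, and hence concave. Moreover, $W(\rho)\ge\|\pi(\rho)\|_\infty$ everywhere, because $\|\pi(\rho)\|_\infty\le(3/5)^3<1-c_1$ on $\{\Delta<1/10\}$. By \eqref{ineq-concave}, we conclude that $P(\cS)\le W(\rho_*)\le1-c_1$.
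\end{proof}

The next proposition produces the sharp constant $Q_n$. Behind a key that is hard to guess, an arbitrary product basis can be rotated so that it reveals only about $Q_n$ per party.

\begin{proposition}\label{Prop-key}
Let $\cB_0$ and $\cB_1$ be product bases of $(\bC^n)^{\otimes k_0}$ and $(\bC^n)^{\otimes k_1}$, where $n\ge2$ and $k_0,k_1\ge1$. Put $k=k_0+k_1$. Then the unitaries $U_\kappa$ can be chosen so that
\begin{align*}
 I(\cB_0\otimes_U\cB_1)\le I(\cB_0)+k_1Q_n+Cnk^2\sqrt{P(\cB_0)}+Cn^{-k/4}.
\end{align*}
\end{proposition}

\begin{proof}
We choose all tensor factors of all $U_\kappa$ independently from the Haar measure. Put
\begin{align*}
 H=k\log n,\qquad\delta=n^{-2k},\qquad s=\sqrt{2nk\log(5/\delta)}.
\end{align*}
Then $s\ge1$ and $sH\le Cnk^2$. For $\rho=(\rho',\rho'')$ with pure coordinates, set
\begin{align*}
 Z(\rho)=\sum_\kappa\pi^0_\kappa(\rho')\big(D_\kappa(\rho'')-k_1Q_n\big).
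\end{align*}

\bigskip

\noindent{\bf Step 1.} We bound $Z$ on a net. The unit sphere of $\bC^n$ has a $(\delta/2)$-net of size at most $(5/\delta)^{2n}$. It gives a $\delta$-net of the pure states in trace norm. Let $\mathcal N$ be the $k$-th Cartesian power of this net, so that $|\mathcal N|\le e^{s^2}$.

For fixed $\rho$, the variables $D_\kappa(\rho'')$ are independent and take values in $[0,H]$. Their mean is $k_1Q_n$ by Lemma \ref{Lem-Haar}. By Lemma \ref{Lem-Hoeffding} and a union bound, with probability at least $1-e^{-s^2}>0$ we have
\begin{align}\label{ineq-net}
 Z(\tilde\rho)\le sH\|\pi^0(\tilde\rho')\|_2
 \qquad\text{for all }\tilde\rho\in\mathcal N.
\end{align}
We fix unitaries with this property.

\bigskip

\noindent{\bf Step 2.} We extend the bound to all $\rho$ with pure coordinates. Choose $\tilde\rho\in\mathcal N$ within $\delta$ of $\rho$ in each coordinate. Tensor products of corresponding coordinates then differ by at most $k\delta$ in trace norm. Hence
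\begin{align*}
 \|\pi^0(\rho')-\pi^0(\tilde\rho')\|_1\le k\delta,
 \qquad
 \|\pi^1(U_\kappa^*\rho''U_\kappa)-\pi^1(U_\kappa^*\tilde\rho''U_\kappa)\|_1\le k\delta.
\end{align*}
As $|1+\log t|\le t^{-1/2}$ on $(0,1]$, we have $|x\log x-y\log y|\le2\sqrt{|x-y|}$ for $x,y\in[0,1]$. The Cauchy-Schwarz inequality now gives $|D_\kappa(\rho'')-D_\kappa(\tilde\rho'')|\le2\sqrt{n^kk\delta}$. With \eqref{ineq-net}, we obtain
\begin{align}\label{ineq-uniform}
 Z(\rho)&\le sH\big(\|\pi^0(\rho')\|_2+k\delta\big)+Hk\delta+2\sqrt{n^kk\delta}\nonumber\\
 &\le Cnk^2\,\|\pi^0(\rho')\|_\infty^{1/2}+Cn^{-k/4}.
\end{align}
In the last line, we used $\|p\|_2^2\le\|p\|_\infty$ for probability vectors, together with the bound $nk^3n^{-2k}+\sqrt k\,n^{-k/2}\le Cn^{-k/4}$ for $n,k\ge2$.

\bigskip

\noindent{\bf Step 3.} Consider an alternating martingale started at $\rho_*$ whose final coordinates are pure. By \eqref{eq-chain},
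\begin{align*}
 \bE\big[D(\pi(\rho_\infty))\big]=\bE\big[D(\pi^0(\rho'_\infty))\big]+k_1Q_n+\bE\big[Z(\rho_\infty)\big].
\end{align*}
The process $(\rho'_s)$ is itself an alternating martingale. So the first term is at most $I(\cB_0)$, and $\bE[\|\pi^0(\rho'_\infty)\|_\infty^{1/2}]\le\sqrt{P(\cB_0)}$ by Jensen's inequality. The proposition follows from \eqref{ineq-uniform} and Lemma \ref{Lem-martingale}.
\end{proof}

We can now prove the main theorem. The key is constructed recursively, so that its own information is also close to $Q_n$ per party.

\begin{proof}[Proof of Theorem \ref{Thm}]
For the lower bound, let each party measure in an independent Haar distributed orthonormal basis. Over the choice of the bases and the outcomes, the coordinates of $\rho_\infty$ are independent uniform pure states. By Lemma \ref{Lem-Haar}, the average of $I(\alpha;T)$ over the bases equals $kQ_n$. Hence $I(\cB)\ge kQ_n$.

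For the upper bound, we fix $n\ge2$. Write $k\ge2$ as $k=3a+2b$ with $a\ge0$ and $b\in\{0,1,2\}$, and put
\begin{align*}
 \cA_k=\cK_n^{\otimes a}\otimes\cG_{n,2}^{\otimes b},
\end{align*}
where the factors belong to disjoint groups of parties. For $k\ge8$, we have $a\ge k/6$. By Lemmas \ref{Lem-product}, \ref{Lem-all-n} and \ref{Lem-key}, there is an absolute constant $C_0$ such that
\begin{align}\label{ineq-A}
 I(\cA_k)\le C_0k,
 \qquad
 P(\cA_k)\le C_0n^{-c_0},
 \qquad
 P(\cA_k)\le n^{-c_0k/6}\quad\text{if }k\ge8.
\end{align}

Let $k_*=\lceil144/c_0\rceil$. For $2\le k<k_*$, we set $\cB^{(k)}=\cA_k$. For $k\ge k_*$, we define recursively
\begin{align*}
 \cB^{(k)}=\cB^{(\lfloor k/2\rfloor)}\otimes_U\cA_{\lceil k/2\rceil},
\end{align*}
with the unitaries given by Proposition \ref{Prop-key}. In the latter case, Lemma \ref{Lem-product} gives $P(\cB^{(k)})\le P(\cA_{\lceil k/2\rceil})$. In both cases, \eqref{ineq-A} implies
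\begin{align}\label{ineq-P-final}
 P(\cB^{(k)})\le n^{-c_0k/12}\qquad\text{for all }k\ge8.
\end{align}
For $k<8$, we have $P(\cB^{(k)})\le C_0n^{-c_0}\le C_0n^{-c_0k/12}$. This proves the bound on $P$, with $c=c_0/12$.

Let $k\ge k_*$. Then $\lfloor k/2\rfloor\ge\max\{8,k/3\}$ and $c_0k/144\ge1$. By \eqref{ineq-P-final},
\begin{align*}
 n\sqrt{P(\cB^{(\lfloor k/2\rfloor)})}\le n^{1-c_0k/72}\le2^{-c_0k/144}.
\end{align*}
Proposition \ref{Prop-key} therefore gives
\begin{align*}
 I(\cB^{(k)})-kQ_n\le I(\cB^{(\lfloor k/2\rfloor)})-\lfloor k/2\rfloor Q_n+\varepsilon_k,
 \qquad
 \varepsilon_k=Ck^22^{-c_0k/144}+C2^{-k/4}.
\end{align*}
The sequence $(\varepsilon_k)$ is summable and does not depend on $n$. We iterate until the number of parties falls below $k_*$, and then use \eqref{ineq-A} and $Q_n\ge0$. For every $k\ge2$, we obtain
\begin{align*}
 I(\cB^{(k)})\le kQ_n+C_0k_*+\sum_{j\ge k_*}\varepsilon_j,
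\end{align*}
which completes the proof.
\end{proof}

\begin{proof}[Proof of Corollary \ref{Coro}]
Theorem \ref{Thm} gives $0\le I_{n,k}-kQ_n\le C$. By \eqref{eq-Q}, we have $kQ_n=(1-\gamma)k+O(k/n)$, which proves the first claim. The second follows from $Q_2=\log2-1/2$.
\end{proof}

\end{document}
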